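\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf A Short Proof of Stability for Online Updates of Neural Closed-loop Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers that are retrained during operation need stability guarantees that survive repeated updates. Saccani, Furieri, and Ferrari-Trecate recently gave such a guarantee for internal model control of a finite-gain nonlinear plant with an exact model. The loop is $\ell_p$-stable if the controller gains are uniformly bounded and the states at the update instants respect an $\ell_p$ budget. Their proof estimates the state between each pair of consecutive updates and then reassembles the estimates. We prove the same theorem, for all $p\in[1,\infty]$, without estimating the state between updates. The successive controllers read consecutive pieces of a single signal, which the budget places in $\ell_p$. The control input is therefore in $\ell_p$, and one application of plant stability completes the proof. The argument also shows that, for bounded controller gains and an $\ell_p$-stable plant that need not have a finite gain, the response to an $\ell_p$ disturbance is in $\ell_p$ if and only if the state sampled at the updates is.
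\end{abstract}

\section{Introduction}

Learned feedback policies are often used under conditions that differ from those seen in training. Retraining them online is a natural remedy, provided that closed-loop stability is retained. This is not automatic, because alternating among stabilizing controllers can produce an unstable system~\cite{LM}.

Internal Model Control (IMC) gives a simple stability argument when the controller is fixed~\cite{EMP,FGF}. With an exact model, the controller recovers the disturbance and passes it through a stable operator, so the closed loop is a cascade of stable maps. The operator can be a neural network with a prescribed gain~\cite{REN}. The tutorial~\cite{tutorial} develops this principle for several related parametrizations.

For linear time-invariant plants, Hespanha and Morse~\cite{HM} use the Youla parametrization to realize stabilizing controllers so that arbitrary switching is safe. For nonlinear plants, Saccani, Furieri, and Ferrari-Trecate~\cite{SFF} propose an IMC scheme in which each new operator is started from the measured state. This reintroduces state feedback, so the cascade argument does not apply directly. Their main result~\cite[Theorem~2]{SFF} is that an $\ell_p$ budget on the states at the updates preserves stability. To our knowledge, theirs is the only proof available. It restarts the plant at every update and combines the resulting state estimates.

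In this work, we show that the budget alone restores the cascade argument. We take the controller gain inequality on a window from~\cite{SFF}, and the final cascade step from~\cite{EMP,FGF}. Our observation is that these two suffice, so that all the windowed estimates of the plant can be removed.

Our contributions are: (i) a three-step, self-contained proof of~\cite[Theorem~2]{SFF} under its original assumptions; and (ii) as a by-product, a necessary and sufficient condition for a trajectory to be in $\ell_p$, assuming only an $\ell_p$-stable plant, an exact model, an $\ell_p$ disturbance, and uniformly bounded controller gains.

\section*{Notation}

Fix $p\in[1,\infty]$, and let $|\cdot|$ denote a vector norm. For a sequence $\mathbf v=(v_t)_{t\in\mathbb N}$ and $I\subseteq\mathbb N=\{0,1,\dots\}$, set $\|\mathbf v\|_I=(\sum_{t\in I}|v_t|^p)^{1/p}$, or $\sup_{t\in I}|v_t|$ if $p=\infty$. We write $\|\mathbf v\|=\|\mathbf v\|_{\mathbb N}$, and $\mathbf v\in\ell_p$ if $\|\mathbf v\|<\infty$. An operator $\mathcal A$ on sequences is \emph{causal} if its output at time $t$ is a function $\mathcal A_t(v_0,\dots,v_t)$ of the inputs up to time $t$. It is \emph{$\ell_p$-stable} if it is causal and maps $\ell_p$ into $\ell_p$. It has \emph{gain} $\gamma>0$ if, in addition, $\|\mathcal A(\mathbf v)\|\le\gamma\|\mathbf v\|$ for all $\mathbf v\in\ell_p$.

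\section{Preliminaries}

We work in the setting of~\cite{SFF}. The plant is
\begin{equation}\label{eq:plant}
x_0=w_0,\qquad x_t=f_{t-1}(x_{t-1},u_{t-1})+w_t,\quad t\ge1,
\end{equation}
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, and disturbance $w_t\in\mathbb R^n$. The maps $f_t$ may be nonlinear and time-varying. The recursion defines a causal operator $\mathcal F:(\mathbf u,\mathbf w)\mapsto\mathbf x$. Every solution of~\eqref{eq:plant} satisfies $\mathbf x=\mathcal F(\mathbf u,\mathbf w)$, however its input was generated. The plant has gain $\gamma_{\mathcal F}>0$ if
\begin{equation}\label{eq:plantgain}
\|\mathcal F(\mathbf u,\mathbf w)\|\le\gamma_{\mathcal F}(\|\mathbf u\|+\|\mathbf w\|),\quad\forall\,\mathbf u,\mathbf w\in\ell_p .
\end{equation}
The controller knows $f_t$ and measures the state, so it obtains $w_t$ from~\eqref{eq:plant}.

Updates occur at integer instants $0=t_0<t_1<\cdots$. The windows $I_i=\{t\in\mathbb N:t_i\le t<t_{i+1}\}$ partition $\mathbb N$. If there are finitely many updates, the last window is unbounded and the index $i$ has a finite range. At time $t_i$, a causal operator $\mathcal M^{(i)}$ with gain $\gamma_i$ is started from zero internal state. It reads the current state first and the disturbances afterwards:
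\begin{equation}\label{eq:controller}
u_t=\mathcal M^{(i)}_{t-t_i}(x_{t_i},w_{t_i+1},\dots,w_t),\qquad t\in I_i .
\end{equation}
We allow the instants and the operators to be selected by any causal rule. This includes the rule $t_{i+1}=t_i+\mu(x_{t_i})$ and the neural operators trained online in~\cite{SFF}. Equations~\eqref{eq:plant} and~\eqref{eq:controller} then determine $(\mathbf x,\mathbf u)$ recursively and causally from $\mathbf w$. The closed loop is $\ell_p$-stable if $\mathbf w\in\ell_p$ implies $\mathbf x,\mathbf u\in\ell_p$.

\section{Stability of Controller Updates via a Single Driving Signal}

The idea is to collect everything that the operators $\mathcal M^{(i)}$ read into one signal $\mathbf z$:
\begin{equation}\label{eq:z}
z_t=\begin{cases}x_t,&t\in\{t_0,t_1,\dots\},\\ w_t,&\text{otherwise.}\end{cases}
\end{equation}
We use it to prove the following result, which is~\cite[Theorem~2]{SFF} with zero thresholds also allowed.

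\begin{theorem}[Stability under budgeted updates]\label{thm:main}
Let $p\in[1,\infty]$, let the plant have gain $\gamma_{\mathcal F}$, and let $\gamma_i\le\bar\gamma$ for all $i\ge0$. Suppose that there are thresholds $\epsilon^{(i)}\ge0$ and a nonnegative sequence $\mathbf r=(r^{(i)})_{i\ge1}\in\ell_p$ such that every update $i\ge1$ satisfies
\begin{equation}\label{eq:budget}
|x_{t_i}|\le\epsilon^{(i)},\qquad
\gamma_{\mathcal F}(\gamma_i+1)\epsilon^{(i)}\le r^{(i)} .
\end{equation}
Then $\mathbf x,\mathbf u\in\ell_p$ for every $\mathbf w\in\ell_p$. That is, the closed loop~\eqref{eq:plant},~\eqref{eq:controller} is $\ell_p$-stable.
\end{theorem}

The full proof is in Appendix~A. It establishes, in this order,
\[
\|\mathbf z\|\le\|\mathbf w\|+\frac{\|\mathbf r\|}{\gamma_{\mathcal F}},\quad
\|\mathbf u\|\le\bar\gamma\|\mathbf z\|,\quad
\mathcal F(\mathbf u,\mathbf w)\in\ell_p .
\]
Although $\mathbf z$ depends on the closed-loop state, the reasoning is not circular. The only states that enter $\mathbf z$ are $x_0=w_0$ and those already bounded by~\eqref{eq:budget}.

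For comparison, the proof in~\cite{SFF} bounds the state on the first window, and then on each later window by restarting the plant from $x_{t_i}$. This requires the gain of the time-varying plant to carry over to each new initial time. The controller bound and the budget are substituted into each estimate. The estimates are then combined through a sequence of window norms, using Minkowski's inequality and a convexity inequality, with a separate computation for $p=\infty$. Finally, the argument is repeated for $\mathbf u$.

Bounding $\mathbf u$ first makes all of these state estimates unnecessary. The plant is used once, on the whole time axis, and only through its $\ell_p$-stability. Corollary~\ref{cor:exact} in Appendix~A exploits this to drop the finite-gain assumption on the plant. It also recovers the final quantitative bound of~\cite{SFF} for finite $p$. We do not revisit the separate input-to-state stability corollary of~\cite{SFF}, which does use the windowed state estimates.

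\section{Implementation}

Two update schemes are derived in~\cite{SFF}, one time-scheduled and one state-triggered. The first attempts an update periodically. Theorem~\ref{thm:main} applies with the $t_i$ taken to be the accepted attempts, provided that a rejected attempt leaves the running operator and its internal state untouched. Indeed, the budgets of the accepted attempts form a subsequence of an $\ell_p$ sequence. The second scheme waits until the state falls below the next threshold. If this never happens, the last window is unbounded, a case that the proof covers.

By Corollary~\ref{cor:exact}, either scheme can keep the cap $\gamma_i\le\bar\gamma$ and replace~\eqref{eq:budget} with the test
\begin{equation}\label{eq:test}
\gamma_i|x_{t_i}|\le\rho^{(i)},
\end{equation}
where $(\rho^{(i)})_{i\ge1}$ is any nonnegative $\ell_p$ sequence. This test involves no plant gain and is valid for every $\ell_p$-stable plant~\eqref{eq:plant}.

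\section{Examples}

\subsection{The role of the budget}
Take the scalar plant $x_t=u_{t-1}+w_t$, which has gain $1$. Let $\mathcal M^{(i)}(\mathbf v)=g\mathbf v$ for all $i$, with $g>0$, and let $\mathbf w=(1,0,0,\dots)$. Without updates, $\mathbf x=(1,g,0,\dots)$. With an update at every step, $\mathbf z=\mathbf x$ and $x_t=g^t$, which is unbounded if $g>1$. The budget therefore cannot be omitted, even when the same operator is reinstalled each time.

\subsection{A plant without finite gain}
The scalar plant $x_t=u_{t-1}^2+w_t$ satisfies $\|\mathbf x\|\le\|\mathbf u\|^2+\|\mathbf w\|$, so it is $\ell_p$-stable. It has no finite gain, since $\mathbf u=(c,0,\dots)$ and $\mathbf w=0$ give $\|\mathbf x\|=c^2$. Theorem~\ref{thm:main} does not apply, but bounded controller gains and~\eqref{eq:test} still guarantee stability.

\section{Conclusions}

We proved the update theorem of~\cite{SFF} by bounding the signal that drives the controllers, then the input, and then the state. The resulting proof is the IMC cascade argument, with the budget controlling the state samples that are fed back. It relies on exact reconstruction of the disturbance. Extending it to imperfect models is a natural next step.

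\appendix
\subsection{Proof of Theorem~\ref{thm:main} and an exact stability condition}

Fix $\mathbf w\in\ell_p$ and the trajectory it generates, with its update instants and operators. Define $\mathbf z$ by~\eqref{eq:z}.

\textbf{Step 1: the driving signal.}
Since $x_0=w_0$, the signal $\mathbf z$ differs from $\mathbf w$ only at the instants $t_i$ with $i\ge1$. There, \eqref{eq:budget} gives $|z_{t_i}|\le r^{(i)}/\gamma_{\mathcal F}$. Hence $\|\mathbf z\|\le\|\mathbf w\|+\|\mathbf r\|/\gamma_{\mathcal F}<\infty$.

\textbf{Step 2: the input.}
Apply $\mathcal M^{(i)}$ to the sequence $(z_t)_{t\in I_i}$, followed by zeros if $I_i$ is finite. By~\eqref{eq:controller} and causality, the output begins with $(u_t)_{t\in I_i}$. The gain of $\mathcal M^{(i)}$ therefore gives
\begin{equation}\label{eq:window}
\|\mathbf u\|_{I_i}\le\gamma_i\|\mathbf z\|_{I_i}.
\end{equation}
The windows partition $\mathbb N$ and $\gamma_i\le\bar\gamma$. Summing $p$-th powers, or taking the supremum if $p=\infty$, yields $\|\mathbf u\|\le\bar\gamma\|\mathbf z\|<\infty$.

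\textbf{Step 3: the state.}
Both $\mathbf u$ and $\mathbf w$ are in $\ell_p$ and the plant is $\ell_p$-stable, so $\mathbf x=\mathcal F(\mathbf u,\mathbf w)\in\ell_p$.
\hfill$\blacksquare$

\medskip
The theorem is now proved. Retaining the individual gains in~\eqref{eq:window} gives the following refinement.

\begin{corollary}[Exact condition and explicit bounds]\label{cor:exact}
Let the plant be $\ell_p$-stable, possibly without a finite gain, and let $\gamma_i\le\bar\gamma$ for all $i\ge0$. Fix $\mathbf w\in\ell_p$ and any update instants, and set $\mathbf s=(\gamma_i|x_{t_i}|)_{i\ge1}$. Then
\begin{equation}\label{eq:ubound}
\|\mathbf u\|\le\bar\gamma\|\mathbf w\|+\|\mathbf s\|,
\end{equation}
and the following are equivalent: (a) $\mathbf x,\mathbf u\in\ell_p$; (b) $(x_{t_i})_{i\ge1}\in\ell_p$; (c) $\mathbf s\in\ell_p$. If all the assumptions of Theorem~\ref{thm:main} hold, then also
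\begin{equation}\label{eq:xbound}
\|\mathbf x\|\le C\|\mathbf w\|+\|\mathbf r\|,\qquad C=\gamma_{\mathcal F}(\bar\gamma+1).
\end{equation}
\end{corollary}

\begin{proof}
On each window, $\mathbf z$ differs from $\mathbf w$ in at most one sample. Thus $\|\mathbf z\|_{I_i}<\infty$, and~\eqref{eq:window} holds without~\eqref{eq:budget}. Let $v_t=\bar\gamma|w_t|+\gamma_i|x_{t_i}|$ if $t=t_i$ with $i\ge1$, and $v_t=\bar\gamma|w_t|$ otherwise. Then $\gamma_i|z_t|\le v_t$ on $I_i$, so $\|\mathbf u\|_{I_i}\le\|\mathbf v\|_{I_i}$ for every $i$. Consequently $\|\mathbf u\|\le\|\mathbf v\|\le\bar\gamma\|\mathbf w\|+\|\mathbf s\|$, which is~\eqref{eq:ubound}.

Statement (a) implies (b) by passing to a subsequence, and (b) implies (c) because $\gamma_i\le\bar\gamma$. Statement (c) implies (a) by~\eqref{eq:ubound} and Step~3. Finally, \eqref{eq:budget} gives $\gamma_{\mathcal F}\|\mathbf s\|\le\|\mathbf r\|$, so substituting~\eqref{eq:ubound} into~\eqref{eq:plantgain} yields~\eqref{eq:xbound}.
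\end{proof}

For finite $p$, convexity shows that~\eqref{eq:xbound} implies $\|\mathbf x\|^p\le2^{p-1}(C^p\|\mathbf w\|^p+\|\mathbf r\|^p)$, the final estimate obtained in~\cite{SFF}.

\end{document}
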